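# MBAG Revisited: A Short Proof of the Convergence Bound, with Corrections for Momentum and Delayed Square Roots

Claude

*Autonomous unpublished manuscript*

***Abstract*—MBAG is a block-diagonal AdaGrad method for which Lee stated a nonconvex convergence bound. The bound assumes a fixed step size, a smooth objective with a minimizer, bounded gradients, and independent zero-mean noise. We prove it, with its original constants, for the method without momentum and with square roots refreshed at every step. The effective step sizes in the bound are read as deterministic lower bounds. The proof consists of one matrix identity and one potential function. These restrictions cannot simply be dropped: the printed inequality fails for every positive momentum coefficient, for a refresh interval of 50, and for realized effective step sizes. For any momentum in $[0,1)$, any refresh interval and any positive number of Newton–Schulz iterations, we prove the same bound with one term multiplied by an explicit factor. In that result the effective step sizes are those of the computed roots.**

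***Index Terms*—AdaGrad, block-diagonal preconditioning, nonconvex stochastic optimization, potential function, Newton–Schulz iteration**

## I. Introduction

Adaptive gradient methods rescale each stochastic gradient $g_t$ by a matrix learned from the gradients seen so far:

$$\theta_t=\theta_{t-1}-\eta P_tg_t. \tag{1}$$

In full-matrix AdaGrad [2], $P_t$ is the inverse square root of the accumulated gradient outer products. Lee's MBAG [1] keeps only small diagonal blocks of the accumulated matrix. Two features complicate its analysis. The matrix $P_t$ depends on $g_t$, so the step is biased. Also, successive preconditioners need not commute, so coordinate-wise arguments do not apply.

Theorem 1 of [1] bounds the smallest expected squared gradient norm by a ratio. The numerator contains a log-determinant and a trace, and the denominator is a sum of effective step sizes $\gamma_t$. The text of [1] contains no proof and refers to the framework of Chen et al. [3]. That framework introduces an auxiliary iterate and produces three error sums, which must then be estimated for the algorithm at hand.

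In this paper, we obtain the bound from a single one-step inequality. One identity for the ratio of consecutive preconditioners bounds the squared step by an increment of a log-determinant, and the bias by a decrement of a trace. Adding these two quantities to the objective gives a potential that decreases in expectation.

We assume throughout a fixed step size, a smooth objective with a minimizer, bounded gradients, and mutually independent zero-mean noise. Our contributions are the following.

- We give a short, self-contained proof of Lee's inequality for the basic update (1), with arbitrary blocks and the printed constants (Theorem 1). As in [3], each $\gamma_t$ is a deterministic lower bound on the effective step size.
- We cover the full algorithm, with momentum, periodic refreshes and truncated Newton–Schulz iterations (Theorem 2). Here $\gamma_t$ refers to the computed root, and the log-determinant term gains a factor $\kappa$. This factor equals 1 when there is no momentum and no delay, even if the root is inexact.
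- We show that the theorem is **false** if it is read as covering all parameter values, or with $\gamma_t$ equal to its realized or expected value (Section VI).

## II. Related Work

The closest result is that of Yun, Lozano and Yang [4] (see also [5]), who extend [3] to block-diagonal matrices. Their general theorem has three error sums, unspecified constants and an additional bound on the step length. Block-diagonal AdaGrad is then treated in a separate corollary. Both [3] and [4] define $\gamma_t$ as a minimum over all possible gradient histories, and we adopt that convention.

Xie et al. [6] and Gratton and Toint [7] give nonconvex analyses of broad families that include full-matrix AdaGrad. They rely on matrix-logarithm inequalities and on the theory of operator monotone functions, respectively. Their assumptions and bounds differ from Lee's.

Several ideas that we use are known.

- Replacing $P_t$ by $P_{t-1}$ and telescoping the error appears for diagonal methods in [3] and in Zhou et al. [8]. For blocks of size one, our proof of Theorem 1 is a version of that argument.
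- The log-determinant inequality is due to Hazan, Agarwal and Kale [9].
- Bounding a monotone matrix increment by its trace is standard in regret analysis [2], [10]. The spectral-radius argument for monotonicity of the square root is a textbook one [11, Ch. V].
- Alacaoglu et al. [12] avoid the auxiliary iterate for diagonal AMSGrad by solving the momentum recursion for the gradient. Our treatment of momentum starts from the same idea.

Our simplification is to read both matrix estimates off one identity and combine them in one potential. The proof of Theorem 1 needs no auxiliary iterate, no squared-variation term, no extra assumption and no quoted matrix inequality. Delayed roots have been studied for Shampoo through regret bounds [13]. We are not aware of an earlier form of our Newton–Schulz estimate (Lemma 2).

## III. Preliminaries

### A. Notations

We write $[T]=\{1,\dots,T\}$. For a matrix $A$, the symbols $|A|$, $\|A\|$ and $\|A\|_F$ denote the determinant, spectral norm and Frobenius norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The objective is $f:\mathbb R^d\to\mathbb R$, with minimizer $\theta^*$. We abbreviate

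$$\nabla_t=\nabla f(\theta_t),\qquad C=\mathbb E[f(\theta_0)-f(\theta^*)],$$

and assume $C<\infty$. The coordinates are partitioned into groups $\pi_1,\dots,\pi_K$ of arbitrary sizes, and $g^{\pi}$ is the part of a vector $g$ in group $\pi$.

## IV. MBAG Algorithm

### A. The Basic Update

Fix $\eta,\lambda>0$. At iteration $t\ge1$, the method draws a stochastic gradient $g_t$ at $\theta_{t-1}$. Starting from $\widehat G_0=\lambda I$, it sets

$$\widehat G_t=\widehat G_{t-1}+D_t,\qquad D_t=\operatorname{diag}\big(g_t^{\pi_1}(g_t^{\pi_1})^\top,\dots,g_t^{\pi_K}(g_t^{\pi_K})^\top\big).$$

Let $\widehat H_t=\widehat G_t^{-1}$ and $P_t=\widehat H_t^{1/2}$, so that $\|P_t\|\le1/\sqrt\lambda$. The *basic update* is (1) with this $P_t$. It is the blockwise form of equations (2)–(3) of [1].

### B. Momentum and Computed Square Roots

Algorithm 1 of [1] has three further parameters: a momentum $\beta\in[0,1)$, a refresh interval $T_{\rm sqrt}\ge1$, and a number $T_{\rm NS}\ge1$ of Newton–Schulz iterations. For a block $H$, it starts from $X_0=H/\|H\|_F$ and $Y_0=I$, and iterates

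$$X_k=\tfrac12X_{k-1}(3I-Y_{k-1}X_{k-1}),\qquad Y_k=\tfrac12(3I-Y_{k-1}X_{k-1})Y_{k-1}.$$

The computed root is $\|H\|_F^{1/2}X_{T_{\rm NS}}$. We also allow $T_{\rm NS}=\infty$, meaning the exact root.

Let $s(t)=T_{\rm sqrt}\lfloor t/T_{\rm sqrt}\rfloor$, and let $Q_t$ be the blockwise computed root of $\widehat H_{s(t)}$. In particular, the root used before the first refresh, which [1] leaves unspecified, is that of $\widehat H_0$. With $v_0=0$, the *full algorithm* is

$$v_t=\beta v_{t-1}+Q_tg_t,\qquad \theta_t=\theta_{t-1}-\eta v_t. \tag{2}$$

## V. Convergence Analysis

We work under the four assumptions of [1].

- A1 **Differentiability.** $f$ is continuously differentiable.
- A2 **$L$-smoothness.** $\nabla f$ is $L$-Lipschitz.
- A3 **Bounded gradient.** $\|\nabla f(\theta)\|\le G$ for all $\theta$, and $\|g_t\|\le G$ for all $t$.
- A4 **Independent noise.** $g_t=\nabla_{t-1}+\zeta_t$, where the $\zeta_t$ have mean zero and are independent.

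We read A4 in the usual way, as mutual independence of $\theta_0,\zeta_1,\zeta_2,\dots$. We use only its consequence $\mathbb E[g_t\mid\theta_0,g_1,\dots,g_{t-1}]=\nabla_{t-1}$. Integrating A2 along a segment gives the descent inequality

$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac L2\|y-x\|^2. \tag{3}$$

**Theorem 1.** *Assume A1–A4 and run the basic update. Let $\gamma_0,\dots,\gamma_T>0$ be deterministic numbers with $\gamma_t\le\lambda_{\min}(\eta\widehat H_t^{1/2})$ almost surely. Then*

$$\min_{t\in[T]}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{\frac{L\eta^2}{2}\,\mathbb E\Big[\log\frac{|\widehat G_T|}{|\widehat G_0|}\Big]+2G^2\eta\Big(\operatorname{tr}(\widehat H_0^{1/2})+\frac1{\sqrt\lambda}\Big)+C}{\sum_{t=0}^T\gamma_t}. \tag{4}$$

### A. Proof of Theorem 1

**Lemma 1.** *For every $t\ge1$, we have $P_t\preceq P_{t-1}$ and*

$$\|P_tg_t\|^2\le\log|\widehat G_t|-\log|\widehat G_{t-1}|,\qquad \|P_{t-1}-P_t\|\le\operatorname{tr}P_{t-1}-\operatorname{tr}P_t.$$

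*Proof.* The matrix $M=P_tP_{t-1}^{-1}$ satisfies

$$MM^\top=P_t\widehat G_{t-1}P_t=I-P_tD_tP_t.$$

Take traces, use that $P_t$ is block diagonal, and apply $1-x\le-\log x$ to the eigenvalues of $MM^\top$:

$$\|P_tg_t\|^2=\operatorname{tr}(I-MM^\top)\le-\log|MM^\top|=\log|\widehat G_t|-\log|\widehat G_{t-1}|.$$

The same identity gives $\|M\|\le1$. Hence the symmetric matrix $P_{t-1}^{-1/2}P_tP_{t-1}^{-1/2}$, which is similar to $M$, has no eigenvalue above 1. So $P_{t-1}-P_t$ is positive semidefinite, and its norm is at most its trace. ∎

*Proof of Theorem 1.* Define the potential

$$\Phi_t=f(\theta_t)+\eta G^2\operatorname{tr}P_t-\tfrac{L\eta^2}{2}\log|\widehat G_t|.$$

By (3), A3 and Lemma 1,

$$\begin{aligned}
\eta\nabla_{t-1}^\top P_{t-1}g_t
&=\eta\nabla_{t-1}^\top P_tg_t+\eta\nabla_{t-1}^\top(P_{t-1}-P_t)g_t\\
&\le f(\theta_{t-1})-f(\theta_t)+\tfrac{L\eta^2}{2}\|P_tg_t\|^2+\eta G^2\|P_{t-1}-P_t\|\\
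&\le\Phi_{t-1}-\Phi_t .
\end{aligned}$$

Both $\nabla_{t-1}$ and $P_{t-1}$ are determined before $g_t$ is drawn. By A4, the left side therefore has expectation $\eta\,\mathbb E[\nabla_{t-1}^\top P_{t-1}\nabla_{t-1}]\ge\gamma_{t-1}\mathbb E\|\nabla_{t-1}\|^2$. Summing over $t\in[T]$ gives

$$\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla_t\|^2\le\frac{L\eta^2}{2}\,\mathbb E\Big[\log\frac{|\widehat G_T|}{|\widehat G_0|}\Big]+\eta G^2\operatorname{tr}P_0+C. \tag{5}$$

Let $m$ be the left side of (4). Since $m\le G^2$ and $\gamma_0,\gamma_T\le\eta/\sqrt\lambda$,

$$m\sum_{t=0}^T\gamma_t\le\sum_{t=1}^{T-1}\gamma_t\,\mathbb E\|\nabla_t\|^2+\frac{2\eta G^2}{\sqrt\lambda}. \tag{6}$$

Together, (5) and (6) give (4). ∎

The choice $\gamma_t=\eta/\sqrt{\lambda+tG^2}$ is always admissible in Theorem 1. By the arithmetic–geometric mean inequality, the log-determinant is at most $d\log(1+TG^2/(d\lambda))$. With the other parameters fixed, (4) is thus $O(\log T/\sqrt T)$.

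We have followed the indexing of Algorithm 1 of [1]. Elsewhere in [1], the point at which $g_t$ is drawn is called $\theta_t$. Under that labeling, (4) also follows from (5), by adding only the term $\gamma_TG^2$.

### B. The Full Algorithm

**Theorem 2.** *Assume A1–A4 and run (2) with any $\beta\in[0,1)$, $T_{\rm sqrt}\ge1$ and $1\le T_{\rm NS}\le\infty$. Let $\gamma_0,\dots,\gamma_T>0$ be deterministic numbers with $\gamma_t\le\lambda_{\min}(\eta Q_t)$ almost surely. Then (4) holds with $L$ replaced by $\kappa L$, where*

$$\kappa=\frac{1+\beta}{(1-\beta)^2}\,\nu,\qquad \nu=1+\frac{(T_{\rm sqrt}-1)G^2}{\lambda}.$$

*In particular, (4) holds unchanged when $\beta=0$ and $T_{\rm sqrt}=1$.*

Inequality (5) uses only half of the trace term in (4). The next lemma shows that the other half pays for truncating the Newton–Schulz iteration.

**Lemma 2.** *Let $0\prec P'\preceq P$, and let $Q$ and $Q'$ be the computed roots of $P^2$ and $P'^2$. Then $Q$ commutes with $P$, $0\prec Q\preceq P$, and $\|Q-Q'\|\le2\operatorname{tr}(P-P')$.*

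*Proof.* The exact case is immediate, so let $N=T_{\rm NS}<\infty$. Put $p(r)=r(3-r^2)/2$, and let $R_k$ be the $k$-fold iterate of $p$, with $R_0(x)=x$. On $[0,1]$, each $R_k$ is increasing and concave, with $R_k(0)=0$ and $x\le R_k(x)\le1$.

Let $\rho=\|P^2\|_F^{1/2}$, which is the $\ell_4$ norm of the eigenvalues of $P$, and put $B=P/\rho$. By induction, $X_k=BR_k(B)$ and $Y_k=B^{-1}R_k(B)$. Thus

$$Q=\varphi(P,\rho),\qquad\text{where }\varphi(\sigma,\rho)=\sigma R_N(\sigma/\rho)\text{ for }0\le\sigma\le\rho.$$

This proves the first two claims.

Write $x=\sigma/\rho$ and $r=R_{N-1}(x)\ge x$. Concavity gives $xR_{N-1}'(x)\le r$, so $0\le xR_N'(x)\le rp'(r)$. Therefore

$$0\le\partial_\sigma\varphi\le p(r)+rp'(r)=3r-2r^3\le\sqrt2,\qquad |\partial_\rho\varphi|=x^2R_N'(x)\le\tfrac32r^2(1-r^2)\le\tfrac38.$$

Let $(\sigma_i,e_i)$ and $(\sigma_j',e_j')$ be the ordered eigenvalues and orthonormal eigenvectors of $P$ and $P'$. Define $\rho'$ from $P'$ as above. The min–max principle gives $\sigma_i'\le\sigma_i$, so

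$$0\le\rho-\rho'\le\sum_i(\sigma_i-\sigma_i')=\operatorname{tr}(P-P').$$

For any function $\psi$, we have $e_i^\top(\psi(P)-\psi(P'))e_j'=(\psi(\sigma_i)-\psi(\sigma_j'))\,e_i^\top e_j'$. Comparing $\psi=\varphi(\cdot,\rho)$ with $\psi(\sigma)=\sigma$ shows that $\|\varphi(P,\rho)-\varphi(P',\rho)\|_F\le\sqrt2\,\|P-P'\|_F$. Changing $\rho$ to $\rho'$ moves each eigenvalue of $\varphi(P',\rho)$ by at most $\frac38(\rho-\rho')$. Hence

$$\|Q-Q'\|\le\sqrt2\,\|P-P'\|_F+\tfrac38(\rho-\rho')\le\big(\sqrt2+\tfrac38\big)\operatorname{tr}(P-P')\le2\operatorname{tr}(P-P').\qquad∎$$

*Proof of Theorem 2.* Put $u_t=Q_tg_t$ for $t\in[T]$. Lemma 1 holds for any sequence of gradients, so it applies here too.

**Descent.** Set $\theta_{-1}=\theta_0$, and continue (2) beyond time $T$ with $u_t=0$. Then $v_t$ decays geometrically and $\theta_t$ converges to some $\theta_\infty$. Apply (3) at $\theta_{t-1}$, once forward and once backward:

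$$\begin{aligned}
\eta\nabla_{t-1}^\top v_t&\le f(\theta_{t-1})-f(\theta_t)+\tfrac{L\eta^2}2\|v_t\|^2,\\
-\eta\nabla_{t-1}^\top v_{t-1}&\le f(\theta_{t-1})-f(\theta_{t-2})+\tfrac{L\eta^2}2\|v_{t-1}\|^2.
\end{aligned}$$

Add $\beta$ times the second line to the first, and sum over all $t\ge1$. The function values telescope to $(1-\beta)(f(\theta_0)-f(\theta_\infty))$. The triangle inequality in $\ell_2$, applied to $v_t=\beta v_{t-1}+u_t$, gives $\sum\|v_t\|^2\le(1-\beta)^{-2}\sum\|u_t\|^2$. Thus

$$\eta\sum_{t=1}^T\nabla_{t-1}^\top u_t\le f(\theta_0)-f(\theta^*)+\frac{L\eta^2(1+\beta)}{2(1-\beta)^2}\sum_{t=1}^T\|u_t\|^2. \tag{7}$$

**Step lengths.** Since $D_i\preceq G^2I$ and $\widehat G_{s(t)}\succeq\lambda I$, we have $\widehat G_t\preceq\nu\widehat G_{s(t)}$, and so $\widehat H_{s(t)}\preceq\nu\widehat H_t$. By Lemma 2, $\|u_t\|^2\le\|P_{s(t)}g_t\|^2\le\nu\|P_tg_t\|^2$. Lemma 1 then gives

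$$\sum_{t=1}^T\|u_t\|^2\le\nu\log\frac{|\widehat G_T|}{|\widehat G_0|}. \tag{8}$$

**Bias.** Lemma 1 gives $P_{s(t)}\preceq P_{s(t-1)}$. Applying Lemma 2 to each block and telescoping, we obtain $\sum_{t=1}^T\|Q_{t-1}-Q_t\|\le2\operatorname{tr}P_0$. By A3,

$$\eta\sum_{t=1}^T\nabla_{t-1}^\top Q_{t-1}g_t\le\eta\sum_{t=1}^T\nabla_{t-1}^\top u_t+2\eta G^2\operatorname{tr}P_0. \tag{9}$$

Combine (7)–(9) and take expectations as before. This gives (5) with $\kappa L$ in place of $L$ and with the trace term doubled. Since $\|Q_t\|\le1/\sqrt\lambda$, inequality (6) still holds and finishes the proof. ∎

## VI. Counterexamples

All three examples satisfy A1–A4 and have $d=1$. In dimension one the computed root is exact for every $T_{\rm NS}$, so the examples apply to Algorithm 1 of [1] itself. In the first two, $\gamma_t$ takes its largest admissible value, for either the current or the delayed root. We write $\operatorname{clip}_B$ for projection onto $[-B,B]$.

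### A. Inequality (4) Fails for Every $\beta\in(0,1)$

Put $r=\sqrt\beta$ and $h=(1-r)^2$, and let the $\zeta_t$ be independent uniform signs. Consider first the constant-step recursion

$$x_t=x_{t-1}-h(x_{t-1}+\zeta_t)+\beta(x_{t-1}-x_{t-2}),\qquad x_{-1}=x_0.$$

Its characteristic polynomial is $(z-r)^2$, so

$$x_t=(1+(1-r)t)\,r^tx_0-h\sum_{k=0}^{t-1}(k+1)r^k\zeta_{t-k}.$$

The variance of $x_t$ increases to $V=h^2(1+\beta)/(1-\beta)^3$, and

$$\frac{(2-h)V}{h}=\frac{1+2r+2r^3-r^4}{1+2r-2r^3-r^4}>1.$$

Equivalently, $W:=h(1+V)/2$ is smaller than $V$.

Only finitely many of the variances lie below $(V+W)/2$, and the coefficient of $x_0$ is always positive. We can therefore fix $x_0$ so large that $\mathbb Ex_t^2\ge(V+W)/2$ for all $t\ge1$. All the $x_t$ lie in some fixed interval $[-B,B]$.

Now take $f'=\operatorname{clip}_B$, $L=1$, $G=B+1$, $\theta_0=x_0$ and $\eta=h\sqrt\lambda$. Fix $T$ and let $\lambda\to\infty$. On each of the finitely many noise paths,

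$$\eta Q_t\to h,\qquad \eta P_t\to h,\qquad \theta_t\to x_t,\qquad \eta^2\log(\widehat G_T/\widehat G_0)\to h^2\sum_{t=1}^T(x_{t-1}+\zeta_t)^2.$$

The left side of (4) thus has limit at least $(V+W)/2$. The right side has limit

$$\frac{\frac{h^2}2\sum_{t=1}^T(1+\mathbb Ex_{t-1}^2)+4G^2h+x_0^2/2}{(T+1)h},$$

which tends to $W$ as $T\to\infty$. So (4) fails for some finite $T$ and $\lambda$, whatever the value of $T_{\rm sqrt}$.

### B. Inequality (4) Fails for $\beta=0$ and $T_{\rm sqrt}=50$

This is the refresh interval used in the experiments of [1]. Take no noise, $f'(\theta)=\operatorname{clip}_1(2\theta)$, $\lambda=\eta=1$, $\theta_0=\frac12$ and $T=49$. Then $L=2$, $G=1$ and $C=\frac14$.

No refresh occurs, so $\theta_t=(-1)^t/2$ and the left side of (4) equals 1. The numerator on the right is $\log50+4+\frac14<9$. The denominator is at least $\sum_{k=1}^{50}k^{-1/2}>12$.

### C. The Denominator Cannot Use Realized or Expected Eigenvalues

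Run the basic update with $\lambda=1$, $\eta=\sqrt2$ and $\theta_0=0$. Let $\zeta_1$ be a uniform sign and $\zeta_t=0$ for $t>1$. Put

$$b=\sum_{t=1}^T\sqrt{\frac2{t+1}}\le2\sqrt{2T},\qquad f'(\theta)=-\max\{0,\min\{\theta,\,1,\,b+1-\theta\}\}.$$

Then $L=G=1$ and $C=b$.

If $\zeta_1=-1$, the iterates $\theta_1,\dots,\theta_T$ lie in $[1,b]$, where $f'=-1$. If $\zeta_1=1$, they stay at $-1$, where $f'=0$, and $\eta P_t=1$ for all $t\ge1$. The left side of (4) is therefore $\frac12$, and the numerator is $O(\sqrt T)$.

However, $\sum_t\lambda_{\min}(\eta P_t)\ge T$ with probability $\frac12$. For large $T$, (4) fails both with this random sum and with its expectation as the denominator.

## VII. Conclusion

Under A1–A4, with a fixed step size and deterministic lower bounds $\gamma_t$, Lee's inequality for the basic MBAG update follows from one matrix identity and one potential. It survives truncation of the Newton–Schulz iteration when $\gamma_t$ refers to the computed root. It does not survive momentum or arbitrary delays, and Theorem 2 corrects it in those cases by an explicit factor. We do not claim that this factor is optimal, and we claim no convergence rate for truncated roots beyond the stated bound.

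## References

[1] J. Lee, "MBAG: A scalable mini-block adaptive gradient method for deep neural networks."

[2] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[3] X. Chen, S. Liu, R. Sun, and M. Hong, "On the convergence of a class of Adam-type algorithms for non-convex optimization," in *ICLR*, 2019, arXiv:1808.02941.

[4] J. Yun, A. C. Lozano, and E. Yang, "Stochastic gradient methods with block diagonal matrix adaptation," arXiv:1905.10757, 2019.

[5] J. Yun, A. C. Lozano, and E. Yang, "AdaBlock: SGD with practical block diagonal matrix adaptation for deep learning," in *AISTATS*, 2022, pp. 2574–2606.

[6] S. Xie, T. Wang, B. Wu, and Z. Li, "A tale of two geometries: Adaptive optimizers and non-Euclidean descent," arXiv:2511.20584, 2025.

[7] S. Gratton and Ph. L. Toint, "A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and adaptive Muon," arXiv:2604.17423, 2026.

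[8] D. Zhou, J. Chen, Y. Cao, Z. Yang, and Q. Gu, "On the convergence of adaptive gradient methods for nonconvex optimization," *Transactions on Machine Learning Research*, 2024, arXiv:1808.05671.

[9] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[10] V. Gupta, T. Koren, and Y. Singer, "A unified approach to adaptive regularization in online and stochastic optimization," arXiv:1706.06569, 2017.

[11] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[12] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher, "A new regret analysis for Adam-type algorithms," in *ICML*, 2020, arXiv:2003.09729.

[13] K. Nam and S. Ahn, "FOAM: Frequency and operator error-based adaptive damping method for reducing staleness-oriented error for Shampoo," arXiv:2606.02365, 2026.
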